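\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\gap}[1]{\langle #1\rangle}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\begin{abstract}
This note gives one short, self-contained construction of smooth incremental Lyapunov functions, for a compact input set and a continuous metric. It proves Zamani and Majumdar's characterization of incremental global asymptotic stability as they state it. It also proves their characterization of incremental input-to-state stability, without convexity of the input set, when the decrease condition is in implication form. In the dissipation form that they state, this second characterization is false. We give counterexamples and determine exactly when a function in dissipation form exists.
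\end{abstract}

\title[A direct construction of incremental Lyapunov functions]{A direct construction of coordinate-invariant incremental Lyapunov functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Control Systems and Incremental Stability}

\subsection{Notation}
We write $\R^+=(0,\infty)$, $\R_0^+=[0,\infty)$ and $s_+=\max\{s,0\}$. The Euclidean norm is $\|\cdot\|$, the essential supremum norm is $\|\cdot\|_\infty$, and smooth means $C^\infty$. The class $\Kinf$ consists of the increasing homeomorphisms of $\R_0^+$. The class $\KL$ consists of the continuous functions $\beta(r,t)$ on $\R_0^+\times\R_0^+$ that are of class $\Kinf$ in $r$ and decrease to zero as $t\to\infty$. We call a metric $\dd$ on $\R^n$ \emph{continuous} if every function $\dd(\cdot,y)$ is continuous in the Euclidean topology. The triangle inequality then makes $\dd$ jointly continuous.

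\subsection{Control systems}
The setting is that of Zamani and Majumdar \cite{ZM}.

\begin{definition}
A \emph{control system} $\Sigma=(\R^n,\U,\mathcal U,f)$ consists of a nonempty set $\U\subseteq\R^m$, the set $\mathcal U$ of measurable signals with values in $\U$, and a continuous map $f:\R^n\times\U\to\R^n$ that is Lipschitz in $x$ on compact sets, uniformly in $u\in\U$.
\end{definition}

The solution of $\dot\xi=f(\xi,\upsilon)$ with $\xi(0)=x$ is denoted by $\xi_{x\upsilon}$. The system is \emph{forward complete} if all these solutions exist for all $t\ge0$.

\subsection{Stability notions}
The following properties were introduced by Angeli \cite{A02} for the Euclidean metric and by Zamani and Tabuada \cite{ZT} for general metrics.

\begin{definition}
A forward complete system is \emph{incrementally input-to-state stable} ($\delta_\exists$-ISS) with respect to a metric $\dd$ if, for some $\beta\in\KL$ and $\gamma\in\Kinf$,
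\begin{equation}\label{iss}
\dd(\xi_{x\upsilon}(t),\xi_{x'\upsilon'}(t))\le\beta(\dd(x,x'),t)+\gamma(\|\upsilon-\upsilon'\|_\infty)
\end{equation}
for all $t\ge0$, $x,x'\in\R^n$ and $\upsilon,\upsilon'\in\mathcal U$. If \eqref{iss} is required only for $\upsilon=\upsilon'$, the system is \emph{incrementally globally asymptotically stable} ($\delta_\exists$-GAS) with respect to $\dd$.
\end{definition}

\subsection{Characterizations of incremental stability}
For a pair of states $z=(x,x')$ and a pair of input values $p=(u,u')$, put
\[
D(z)=\dd(x,x'),\qquad F(z,p)=(f(x,u),f(x',u')),\qquad\gap p=\|u-u'\|.
\]

\begin{definition}
Let $V:\R^{2n}\to\R_0^+$ be smooth. Consider the following conditions, each for all $z\in\R^{2n}$ and $p\in\U\times\U$, with some $\underline\alpha,\overline\alpha,\sigma,\varphi\in\Kinf$ and $\kappa>0$:
\begin{itemize}
\item[(i)] $\underline\alpha(D(z))\le V(z)\le\overline\alpha(D(z))$;
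\item[(ii)] $\nabla V(z)F(z,p)\le-\kappa V(z)$ whenever $\gap p=0$;
\item[(iii)] $\nabla V(z)F(z,p)\le-\kappa V(z)+\sigma(\gap p)$;
\item[(iii$'$)] $\nabla V(z)F(z,p)\le-\kappa V(z)$ whenever $\gap p\le\varphi(D(z))$.
\end{itemize}
Assume (i). With respect to $\dd$, we call $V$ a \emph{$\delta_\exists$-GAS Lyapunov function} under (ii), a \emph{$\delta_\exists$-ISS Lyapunov function in dissipation form} under (iii), and a \emph{$\delta_\exists$-ISS Lyapunov function in implication form} under (iii$'$).
\end{definition}

There are two main results in \cite{ZM}. Theorem 1.10 there characterizes $\delta_\exists$-GAS by (i) and (ii), and is Theorem \ref{thm:gas} below. Theorem 1.12 there asserts, for compact convex $\U$ and continuous $\dd$, that $\delta_\exists$-ISS is characterized by (i) and (iii). \emph{The necessity part of that assertion is false}, as Examples \ref{ex1} and \ref{ex2} show. The argument in \cite{ZM} arrives at (iii$'$), the form used in \cite{A02}, and then passes to (iii) by a step that is not valid here. We prove the equivalence with (iii$'$) in Theorem \ref{thm:iss}, and we obtain (iii) in every case where it is true in Theorem \ref{thm:diss}.

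The proofs in \cite{ZM,ZWM} follow the plan of \cite{SW,A02}. For $\delta_\exists$-ISS, they close the loop with a saturated feedback and prove stability of the resulting system by a small-gain argument. For both properties, they then invoke the smooth converse theorem of Teel and Praly \cite{TP}. Our proof uses no auxiliary feedback system, no small-gain argument and no converse theorem. It also avoids the usual ingredients of such a theorem: bounds on reachable sets, a locally Lipschitz intermediate function, and nonsmooth analysis. We write down one continuous function and mollify it. Beyond calculus, the tools are Gronwall's inequality, partitions of unity, and the fact that a $\lambda$-Lipschitz map from a subset of $\R^N$ to $\R^N$ multiplies volumes by at most $\lambda^N$.

To treat both properties together, let $\PP$ be either $\{(u,u):u\in\U\}$ or $\U\times\U$. For a $\PP$-valued signal $\omega=(\upsilon,\upsilon')$, put $\gap\omega=\|\upsilon-\upsilon'\|_\infty$ and $\zeta_{z\omega}=(\xi_{x\upsilon},\xi_{x'\upsilon'})$. For the two choices of $\PP$, the $\delta_\exists$-GAS and $\delta_\exists$-ISS estimates both read
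\begin{equation}\label{est}
D(\zeta_{z\omega}(t))\le\beta(D(z),t)+\gamma(\gap\omega).
\end{equation}
Let $O=\{z:D(z)>0\}$ be the complement of the diagonal, and let $\Phi^p_h$ be the time-$h$ flow of $F(\cdot,p)$. In the next four lemmas, $\Sigma$ is forward complete, $\U$ is compact and $\dd$ is continuous.

The first lemma, a variant of Sontag's lemma on $\KL$ functions \cite{S98}, chooses a scale on which to measure distances.

\begin{lemma}\label{lem:scale}
For every $\beta\in\KL$ there is a locally Lipschitz increasing bijection $a:\R^+\to\R$ such that
\[
0<s\le\min\{r/2,\,2\beta(r,t)\}\quad\Longrightarrow\quad t+a(s)<a(r).
\]
\end{lemma}

\begin{proof}
For $R>0$, let $\tau(R)$ be the least positive integer with $2\beta(R,\tau(R))<1/R$. The function $\tau$ is nondecreasing and at least $1$, so
\[
a(r)=\int_1^r2\tau(2q+2/q)\,\frac{dq}{q}
\]
is a locally Lipschitz increasing bijection. Given $r,s,t$ as in the statement, put $R=\max\{r,1/s\}$. Then $2\beta(R,t)\ge s\ge1/R$, so $t<\tau(R)$. The interval $[s,r]$ contains both $[r/2,r]$ and $[s,2s]$, and $2q+2/q\ge R$ on one of them. Hence $a(r)-a(s)\ge(2\log2)\tau(R)>t$.
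\end{proof}

Next we take a supremum over trajectories, as is usual in converse theorems \cite{LSW,TP}. Its continuity comes from the triangle inequality, an idea from \cite{A02}. Integral penalties on the input mismatch appear in such suprema in \cite{SM}. Bachmann and Mironchenko \cite{BM} replace the auxiliary feedback by a stability estimate for inputs that are dominated by the state at all times. We compare the mismatch only with the \emph{final} distance, so that \eqref{est} can be used as it stands.

\begin{lemma}\label{lem:T}
Assume \eqref{est}, and let $a$ be as in Lemma \ref{lem:scale}. There is a continuous function $T:O\to\R$ such that:
\begin{itemize}
\item[(a)] $a(D(z))\le T(z)\le a(4\beta(D(z),0))$ for all $z\in O$;
\item[(b)] $T(y)\le T(z)-h$ whenever $z\in O$, $p\in\PP$, $h>0$, $y=\Phi^p_h(z)\in O$ and $\gamma(\gap p)\le D(y)/4$.
\end{itemize}
\end{lemma}

\begin{proof}
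Set $a(s)=-\infty$ for $s\le0$. Writing $\ell=D(\zeta_{z\omega}(t))$, define
\[
E(z,\omega,t)=\min\{\ell,\ 2\ell-2\gamma(\gap\omega)\},\qquad
T(z)=\sup_{\omega,\ t\ge0}\big[t+a(E(z,\omega,t))\big].
\]
By \eqref{est}, $E(z,\omega,t)\le2\beta(D(z),t)$.

Taking $t=0$ and $\upsilon=\upsilon'$ gives $E=D(z)$, and so the lower bound in (a). Lemma \ref{lem:scale} with $r=4\beta(D(z),0)\ge D(z)$ gives the upper bound. The same lemma with $r=D(z)$ shows that terms with $E\le D(z)/2$ are smaller than $a(D(z))$. The supremum may therefore be restricted to the pairs $(\omega,t)$ with
\begin{equation}\label{rel}
D(z)/2<E(z,\omega,t)\le2\beta(D(z),0).
\end{equation}
We call these pairs \emph{relevant} for $z$.

For continuity, fix $\bar z=(\bar x,\bar x')\in O$. The triangle inequality and \eqref{est} for equal inputs give, for all $\omega$ and $t$,
\[
|E(z,\omega,t)-E(\bar z,\omega,t)|\le2\beta(\dd(x,\bar x),0)+2\beta(\dd(x',\bar x'),0).
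\]
The right side tends to zero as $z\to\bar z$. If $z$ is near $\bar z$ and $(\omega,t)$ is relevant for either point, then both values of $E$ lie in $[D(\bar z)/4,\,3\beta(D(\bar z),0)]$. Since $a$ is Lipschitz on this interval, $T(z)\to T(\bar z)$.

For (b), let $(\omega,t)$ be relevant for $y$, with final distance $\ell$. Let $\tilde\omega$ be the signal that equals $p$ for time $h$ and then follows $\omega$. Then $\zeta_{z\tilde\omega}(t+h)=\zeta_{y\omega}(t)$ and
\begin{equation}\label{concat}
\gap{\tilde\omega}\le\max\{\gap p,\gap\omega\}.
\end{equation}
Since $\ell>D(y)/2\ge2\gamma(\gap p)$, we have $2\ell-2\gamma(\gap p)\ge\ell$. Hence $E(z,\tilde\omega,t+h)\ge E(y,\omega,t)$. Taking the supremum over the relevant pairs gives $T(z)\ge h+T(y)$.
\end{proof}

A continuous Lyapunov function is usually first made locally Lipschitz by inf-convolution \cite[Lemma 4.19]{KSW}, and then mollified and patched together \cite{LSW}. We keep the patching but mollify directly. The estimate below is a one-sided version of Friedrichs' commutator lemma (see \cite[Lemma II.1]{DL}), proved here by comparing volumes. For $z\in O$, put
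\[
O_z=\{y:|D(y)-D(z)|\le D(z)/5\}\subset O.
\]

\begin{lemma}\label{lem:S}
For every continuous $T:O\to\R$ there is a smooth $S:O\to\R$ with $|S-T|\le1$ and the following property. If $z\in O$, $p\in\PP$ and $c\in\R$ are such that, for all sufficiently small $h>0$,
\begin{equation}\label{rate}
T(\Phi^p_h(y))\le T(y)+ch\quad\text{whenever }y,\Phi^p_h(y)\in O_z,
\end{equation}
then $\nabla S(z)F(z,p)\le c+\frac12$.
\end{lemma}

\begin{proof}
Let $N=2n$ and fix a compact set $K\subset O$. Let $L$ be a common Lipschitz constant of the fields $F(\cdot,p)$ on the $1$-neighborhood of $K$. Take $\varepsilon<1/2$ so small that, for each $z\in K$, the closed ball $B$ of radius $2\varepsilon$ about $z$ lies in $O_z$. Let $\eta\ge0$ be a smooth, radial, radially nonincreasing kernel of integral one, supported in the ball of radius $\varepsilon$. Then $T_\varepsilon=T*\eta$ is smooth near $K$.

Suppose that $z\in K$, $p$ and $c$ satisfy \eqref{rate}. Put $\Phi=\Phi^p_h$, $\lambda=e^{Lh}$, $\mu=\min_BT$ and $\osc_BT=\max_BT-\mu$. For small $h$, the ball of radius $\varepsilon$ about $\Phi(z)$ lies in $B$. It also lies in $\Phi(B)$, as one sees by following the flow backward. By Gronwall's inequality, for small $h$ the map $\Phi$ changes distances in $B$ by a factor between $1/\lambda$ and $\lambda$. Therefore
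\begin{align*}
T_\varepsilon(\Phi(z))-ch-\mu
&\le\int_{\Phi(B)}(T(w)-ch-\mu)_+\,\eta(w-\Phi(z))\,dw\\
&\le\lambda^N\int_B(T(\Phi(y))-ch-\mu)_+\,\eta(\Phi(y)-\Phi(z))\,dy\\
&\le\int_B(T(y)-\mu)\,\lambda^N\eta\big((y-z)/\lambda\big)\,dy.
\end{align*}
The second line is the volume bound, applied to the superlevel sets of the integrand. The third uses the monotonicity of $\eta$ and \eqref{rate}, which applies because $\Phi(y)\in B$ wherever the integrand is nonzero.

The kernel $\lambda^N\eta((y-z)/\lambda)$ is at least $\eta(y-z)$ and has integral $\lambda^{2N}$. So the last line is at most $T_\varepsilon(z)-\mu+(\lambda^{2N}-1)\osc_BT$. Rearranging, dividing by $h$ and letting $h\to0$ gives
\[
\nabla T_\varepsilon(z)F(z,p)\le c+2NL\osc_BT.
\]
As $\varepsilon\to0$, both $\osc_BT$ and $|T_\varepsilon(z)-T(z)|$ tend to zero uniformly in $z\in K$.

Now take a locally finite smooth partition of unity $(\chi_i)_{i\ge1}$ on $O$ with compact supports $K_i$. Since $\PP$ is compact, each $\nabla\chi_iF$ is bounded. Apply the above to $K_i$, and let $T_i=T_\varepsilon$ with $\varepsilon$ so small that, on $K_i\times\PP$,
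\[
2NL\osc_BT\le\tfrac14,\qquad|T_i-T|\le1,\qquad|(T_i-T)\nabla\chi_iF|\le2^{-i-2}.
\]
Put $S=\sum_i\chi_iT_i$. Then $|S-T|\le1$. Since $\sum_i\nabla\chi_i=0$, under \eqref{rate} we have, at $(z,p)$,
\[
\nabla S\,F=\sum_i\chi_i\nabla T_iF+\sum_i(T_i-T)\nabla\chi_iF\le c+\tfrac14+\tfrac14.\qedhere
\]
\end{proof}

It remains to extend across the diagonal. As in \cite{LSW}, we compose with a sufficiently flat function.

\begin{lemma}\label{lem:V}
Assume \eqref{est}. There is a smooth $V:\R^{2n}\to\R_0^+$ satisfying {\rm(i)} such that $\nabla V(z)F(z,p)\le-V(z)/2$ whenever $p\in\PP$ and $\gamma(\gap p)\le D(z)/5$.
\end{lemma}

\begin{proof}
Take $T$ from Lemma \ref{lem:T} and $S$ from Lemma \ref{lem:S}. On $O$ we have
\begin{equation}\label{Sbounds}
a(D)-1\le S\le a(4\beta(D,0))+1.
\end{equation}
If $z\in O$ and $\gamma(\gap p)\le D(z)/5$, then $\gamma(\gap p)\le D/4$ throughout $O_z$. Thus \eqref{rate} holds with $c=-1$, and $\nabla S(z)F(z,p)\le-1/2$.

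Let $\theta(s)=e^{s-1/s}$ for $s>0$ and $\theta(s)=0$ otherwise. This function is smooth, and $\theta'\ge\theta$. For integers $k\ge1$, put $V_k=\theta(S+k)$ on $O$ and $V_k=0$ on the diagonal. By \eqref{Sbounds}, $V_k$ vanishes on an open set $\{D<r_k\}$ with $r_k>0$, so it is smooth on $\R^{2n}$. Moreover,
\begin{equation}\label{Vk}
\nabla V_k(z)F(z,p)\le-V_k(z)/2\quad\text{whenever }\gamma(\gap p)\le D(z)/5.
\end{equation}
Choose $0<c_k\le e^{-2k}$ so that all partial derivatives of $c_kV_k$ of orders $0,\dots,k$ are bounded by $2^{-k}$ on $\{\|z\|\le k\}$. Then $V=\sum_kc_kV_k$ is smooth and inherits \eqref{Vk}.

On $O$ we have $V=H(S)$, where $H(s)=\sum_kc_k\theta(s+k)\le e^s$ is an increasing homeomorphism from $\R$ onto $\R^+$. So \eqref{Sbounds} gives (i) with $\underline\alpha(r)=H(a(r)-1)$ and $\overline\alpha(r)=H(a(4\beta(r,0))+1)$, both extended by zero at $r=0$.
\end{proof}

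The two characterizations follow.

\begin{theorem}\label{thm:gas}
Let $\Sigma$ be a control system with compact input set, and let $\dd$ be a continuous metric. The following are equivalent:
\begin{itemize}
\item[(1)] $\Sigma$ is forward complete and has a $\delta_\exists$-GAS Lyapunov function with respect to $\dd$.
\item[(2)] $\Sigma$ is $\delta_\exists$-GAS with respect to $\dd$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\PP=\{(u,u):u\in\U\}$. Under (1), we have $V(\zeta_{z\omega}(t))\le e^{-\kappa t}V(z)$, which gives (2) with $\beta(r,t)=\underline\alpha^{-1}(e^{-\kappa t}\overline\alpha(r))$. Under (2), the estimate \eqref{est} holds with any $\gamma\in\Kinf$, and Lemma \ref{lem:V} gives (1).
\end{proof}

\begin{theorem}\label{thm:iss}
Let $\Sigma$ be a control system with compact, not necessarily convex, input set, and let $\dd$ be a continuous metric. The following are equivalent:
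\begin{itemize}
\item[(1)] $\Sigma$ is forward complete and has a $\delta_\exists$-ISS Lyapunov function in implication form with respect to $\dd$.
\item[(2)] $\Sigma$ is $\delta_\exists$-ISS with respect to $\dd$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\PP=\U\times\U$. Under (2), Lemma \ref{lem:V} gives (1) with $\kappa=1/2$ and $\varphi(r)=\gamma^{-1}(r/5)$.

Under (1), put $v(t)=V(\zeta_{z\omega}(t))$ and $c=\overline\alpha(\varphi^{-1}(\gap\omega))$. By (i) and (iii$'$), $\dot v\le-\kappa v$ almost everywhere on $\{v>c\}$. The locally absolutely continuous function $e^{\kappa t}(v(t)-c)_+$ is therefore nonincreasing, and $v(t)\le e^{-\kappa t}v(0)+c$. By (i),
\begin{equation}\label{direct}
D(\zeta_{z\omega}(t))\le\underline\alpha^{-1}\big(2e^{-\kappa t}\overline\alpha(D(z))\big)+\underline\alpha^{-1}(2c),
\end{equation}
which has the form \eqref{iss}.
\end{proof}

\subsection{Characterization of the dissipation form}
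Given (i), condition (iii) implies (iii$'$), with rate $\kappa/2$ and $\varphi=\sigma^{-1}\circ(\kappa\underline\alpha/2)$. Hence Theorem \ref{thm:iss} contains the sufficiency part of \cite[Theorem 1.12]{ZM}. To pass from (iii$'$) to (iii), the proof in \cite{ZM} appeals to \cite[Remark 2.4]{SW}, where $\sigma$ is obtained as a maximum over a compact set. The corresponding set here contains the whole diagonal, and the conclusion can fail.

Both of our examples are smooth and have $\U=[0,1]$. They use the fact that (i) and (iii) imply
\begin{equation}\label{integral}
V(\xi_{x\upsilon}(t),\xi_{x\upsilon'}(t))\le\int_0^t\sigma(\|\upsilon(s)-\upsilon'(s)\|)\,ds.
\end{equation}
Let $b_k$ solve $\dot b=-b-b^3$ with $b_k(0)=k\ge0$. For fixed $t>0$, the value $b_k(t)$ increases with $k$ and lies in $[0,(2t)^{-1/2}]$.

\begin{example}\label{ex1}
Consider the scalar system
\[
\dot x=-(x-u)-(x-u)^3 .
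\]
It is forward complete, since solutions outside $[0,1]$ move toward that interval. The difference $w$ of two solutions satisfies $\dot w=-g(t)\big(w-(\upsilon-\upsilon')\big)$ with $g\ge1$, because $b+b^3$ has slope at least one. Hence $|w(t)|\le e^{-t}|w(0)|+\|\upsilon-\upsilon'\|_\infty$, and the system is $\delta_\exists$-ISS with respect to the Euclidean metric.

The solutions from $x=k$ with constant inputs $1$ and $0$ are $1+b_{k-1}$ and $b_k$. At each fixed $t>0$ their difference tends to $1$ as $k\to\infty$. If (i) and (iii) held for the Euclidean metric, then \eqref{integral} would give $\underline\alpha(1)\le t\sigma(1)$ for every $t>0$, which is impossible.
\end{example}

Allowing the Lyapunov function to use a different metric does not restore the statement.

\begin{example}\label{ex2}
Consider the system
\[
\dot x_1=-(1+x_1^2)x_1,\qquad\dot x_2=-(1+x_1^2)x_2,\qquad\dot x_3=-x_3+\frac{(1+x_1^2)x_2}{1+x_2^2}\,u.
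\]
Its solutions satisfy $\|\xi_{x\upsilon}(t)\|\le C(1+t)e^{-t}$, uniformly over all inputs and over $x$ in any bounded set. Together with Gronwall's inequality on bounded time intervals, this shows that
\[
\dd(x,x')=\sup_{\upsilon,\ t\ge0}e^{t/2}\|\xi_{x\upsilon}(t)-\xi_{x'\upsilon}(t)\|
\]
is a continuous metric. Concatenating inputs gives $\dd(\xi_{x\upsilon}(t),\xi_{x'\upsilon}(t))\le e^{-t/2}\dd(x,x')$.

The coefficient of $u$ equals $-\frac{d}{dt}\arctan x_2$ and has constant sign along each solution. So $\xi_{x'\upsilon}(t)$ and $\xi_{x'\upsilon'}(t)$ differ only in the third coordinate, and by at most $\frac\pi2\|\upsilon-\upsilon'\|_\infty$. For such points $\dd$ is the Euclidean distance. By the triangle inequality, the system is $\delta_\exists$-ISS with respect to $\dd$.

Start at $x=(k,1,0)$ with $k\ge2$, so that $x_1=b_k$ and $x_2=b_k/k$. Let $\upsilon$ be the indicator function of $[0,2/k^2]$, and let $\upsilon'=0$. At time $1$, the first two coordinates of both solutions lie in $[0,1]$, and the third coordinate of $\xi_{x\upsilon'}$ is zero. Since $x_2(2/k^2)\le1/2$, the third coordinate of $\xi_{x\upsilon}(1)$ lies between $(\frac\pi4-\arctan\frac12)/e>0$ and $\frac\pi4$. The pairs $(\xi_{x\upsilon}(1),\xi_{x\upsilon'}(1))$ thus stay in a compact set disjoint from the diagonal. A continuous $V$ satisfying (i), for any metric, has a positive minimum on that set. But \eqref{integral} bounds $V$ at these pairs by $2\sigma(1)/k^2$, which tends to zero.
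\end{example}

In both examples, a short input pulse separates two trajectories by a fixed amount. To exclude this, we measure signals by the Ky Fan distance from zero, which metrizes convergence in measure:
\[
\|\upsilon\|_*=\inf\big\{s>0:\operatorname{meas}\{t\ge0:\|\upsilon(t)\|>s\}\le s\big\}\le\|\upsilon\|_\infty .
\]
Continuous incremental Lyapunov functions in dissipation form have been characterized by integral estimates in \cite{A09,SM}. The construction above gives a characterization of smooth ones.

\begin{theorem}\label{thm:diss}
Let $\Sigma$ be a forward complete control system with compact input set, and let $\dd$ be a continuous metric. The following are equivalent:
\begin{itemize}
\item[(1)] $\Sigma$ has a $\delta_\exists$-ISS Lyapunov function in dissipation form with respect to $\dd$.
\item[(2)] For some $\beta\in\KL$ and $\gamma\in\Kinf$, the estimate \eqref{iss} holds with $\|\upsilon-\upsilon'\|_*$ in place of $\|\upsilon-\upsilon'\|_\infty$.
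\end{itemize}
\end{theorem}

\begin{proof}
Let $M$ be the diameter of $\U$, take $\PP=\U\times\U$, and redefine $\gap\omega=\|\upsilon-\upsilon'\|_*$.

Assume (1) and let $s>\gap\omega$. The mismatch $\|\upsilon-\upsilon'\|$ exceeds $s$ only on a set of measure at most $s$. Integrating (iii) therefore gives
\[
V(\zeta_{z\omega}(t))\le e^{-\kappa t}V(z)+\sigma(s)/\kappa+s\sigma(M).
\]
Thus \eqref{direct} holds with $c=\sigma(\gap\omega)/\kappa+\gap\omega\sigma(M)$, which proves (2).

Assume (2). After replacing $\gamma(s)$ by the larger function $s^{-1}\int_s^{2s}\gamma$, we may suppose that $\gamma$ is $C^1$ on $\R^+$. Apart from \eqref{est}, the proof of Lemma \ref{lem:T} used only two facts about $\gap\omega$: that it vanishes for equal inputs, and \eqref{concat}. Both remain true, so we obtain $T$, $S$ and $V_k$ as before. In addition, we now have $\gap{\tilde\omega}\le\gap\omega+h$.

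Fix $0<r<R$. Let $z\in O$ and $y=\Phi^p_h(z)$, where $p\in\PP$ is arbitrary and $r\le D(y)\le R$. Take a pair $(\omega,t)$ relevant for $y$, with final distance $\ell$, and write $E=E(y,\omega,t)$ and $\tilde E=E(z,\tilde\omega,t+h)$. Suppose that $\tilde E<E$. Then $\tilde E=2\ell-2\gamma(\gap{\tilde\omega})<\ell$, and $\ell>r/2$ gives $\gamma^{-1}(r/4)\le\gap{\tilde\omega}\le M$. Hence
\[
E-\tilde E\le2\gamma(\gap{\tilde\omega})-2\gamma(\gap{\tilde\omega}-h)\le Ch\qquad\text{for }h\le h_0,
\]
where $C,h_0>0$ depend on $r$ but not on $z,p,\omega,t$. So $\tilde E\ge E-Ch$ in every case.

By \eqref{rel}, $E\in[r/2,2\beta(R,0)]$. Since $a$ is locally Lipschitz, decreasing $h_0$ and taking the supremum gives $T(y)\le T(z)+C'h$ for $h\le h_0$, with $C'$ independent of $z$ and $p$. As $r$ and $R$ were arbitrary, Lemma \ref{lem:S} shows that $\nabla S\,F$ is bounded above on $D^{-1}(I)\times\PP$ for every compact interval $I\subset\R^+$.

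By \eqref{Vk}, the function $\nabla V_kF+V_k/2$ can be positive only where
\[
r_k\le D(z)<5\gamma(\gap p)\le5\gamma(M).
\]
On that set it is bounded above, by \eqref{Sbounds} and the preceding paragraph, while $\gap p\ge\gamma^{-1}(r_k/5)>0$. Hence $\nabla V_kF\le-V_k/2+A_k\gap p$ everywhere, for some constant $A_k$. In the proof of Lemma \ref{lem:V}, choose the weights so that also $c_kA_k\le2^{-k}$. Then $V$ satisfies (i) and (iii), with $\kappa=1/2$ and $\sigma(s)=s$.
\end{proof}

\end{document}
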